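\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\vel}{\mathsf{v}}
\newcommand{\lbrs}[1]{\llbracket #1 \rrbracket}
\newcommand{\intr}{\operatorname{Int}}
\newcommand{\eps}{\varepsilon}

\title[Sharp Thresholds for the $L^p$ Deep Galerkin Method]{Sharp Thresholds for the $L^p$ Deep Galerkin Method for Finite State Mean Field Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

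\begin{document}

\begin{abstract}
Hofgard, Sun, and Cohen proved that the deep Galerkin method (DGM) with an $L^\infty$-loss converges uniformly for convex mean field control problems with $d$ states. We determine, under their assumptions, when an $L^p$-loss with $p<\infty$ can be used instead. For unconstrained networks it never can: for any fixed sampling law, every Lipschitz subsolution with the correct terminal value is a limit of equi-Lipschitz networks with vanishing loss. For networks that are convex in the state, there is a sharp threshold. Let states be sampled from the symmetric Dirichlet law with parameter $\kappa\in(0,1]$. Then a small loss bounds the $L^p$ error linearly for every $p\geq1$, and a vanishing loss forces uniform convergence on the closed simplex, away from the terminal time, if and only if $p>1+(d-1)\kappa$. In that range the uniform error is at most of the order of the loss raised to the power $p/(p+(d-1)\max\{\kappa,1/2\})$, and this exponent is optimal over the class of problems. In particular, the $L^2$-loss never forces uniform convergence of convex networks under uniform sampling, but it does so in every dimension when $\kappa=1/d$.
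\end{abstract}

\maketitle

\noindent{\bf AMS Classification:} 49L12, 49N80, 68T07, 35F21, 35B35, 65M15.

\section{Introduction}
This paper asks how weak a norm of the residual can be used to train a neural network for the Hamilton--Jacobi--Bellman (HJB) equation of a finite state mean field control problem (MFCP):
\begin{align}
\label{eq:hjb}
\begin{split}
&\sL[V](t,m):=-\partial_tV(t,m)+\sH(t,m,\nabla V(t,m))=0,\qquad (t,m)\in\Omega_T:=[0,T]\times S_d,\\
&V(T,m)=G(m).
\end{split}
\end{align}
Here $d\geq2$, $S_d$ is the simplex of probability vectors on $\lbrs d:=\{1,\dots,d\}$, and $\nabla$ is the gradient along $S_d$. The Hamiltonian $\sH$ is defined in Equation~\eqref{eq:ham} below. We write $n:=d-1$ for the dimension of $S_d$.

The deep Galerkin method (DGM) of Sirignano and Spiliopoulos \cite{dgm} minimizes the $L^2$-norms of $\sL[\varphi]$ and $\varphi(T,\cdot)-G$ over neural networks $\varphi$. Hofgard, Sun, and Cohen \cite{hsc} replace both norms by the uniform norm, and prove that networks with vanishing loss then converge uniformly to $V$. They leave open whether the change of norm is needed \cite[Section 3.4]{hsc}. We show that it is needed for unconstrained networks. We then show that it can be avoided by networks that share the convexity of $V$, and we find the exact range of exponents for which this happens.

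\subsection{Mean Field Control Problems}
\subsubsection{Literature review}
An MFCP describes a large population of agents who minimize a common cost. The finite state theory used here is due to Cecchin \cite{cecchin}, who relates the MFCP to the $N$-agent problem and proves that $V$ has Lipschitz derivatives when the costs are regular and convex. An $L^\infty$-loss is also used by Cohen, Lauri\`ere, and Zell \cite{clz}, for the master equation of finite state mean field games.

\subsubsection{MFCP model}
Fix $M>0$. Transition rates $a=(a_{ij})_{i\neq j}$ with entries in $[0,M]$ move a distribution $m\in S_d$ with velocity
\[
\vel_i(m,a):=\sum_{j\neq i}(m_ja_{ji}-m_ia_{ij}),\qquad i\in\lbrs d.
\]
Given a running cost $f$ and terminal costs $g^i$, set
\[
F(t,a,m):=\sum_{i\in\lbrs d}m_if(t,i,a_i,m),\qquad G(m):=\sum_{i\in\lbrs d}m_ig^i(m),
\]
where $a_i=(a_{ij})_{j\neq i}$. The value function $V(t,m)$ is the infimum of $\int_t^TF(s,\alpha(s),\mu_s)\,ds+G(\mu_T)$ over measurable rates $\alpha$, subject to $\dot\mu_s=\vel(\mu_s,\alpha(s))$ and $\mu_t=m$. The Hamiltonian is
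\begin{equation}
\label{eq:ham}
\sH(t,m,q):=\max_a\big\{-\vel(m,a)\cdot q-F(t,a,m)\big\},\qquad q\in\R^d.
\end{equation}
In the notation of \cite{hsc}, $\sH(t,m,\nabla V)=\sum_im_iH^i(t,m,D^iV)$.

\subsection{Residual Losses for Hamilton--Jacobi Equations}
Wang, Li, He, and Wang \cite{wang} show that the $L^p$-loss is unstable for a class of second-order HJB equations on Euclidean space unless $p$ is large compared with the dimension. For first-order equations, the classical obstruction is that almost-everywhere solutions are not unique; see \cite{dm} for a general construction. Its effect on neural solvers is studied in \cite{eto,jimenez}. One remedy is to minimize the residual of a monotone scheme \cite{bet}.

Another remedy is to constrain the trial functions, and the closest earlier result is of this kind. Lin and Tadmor \cite{lt} bound the $L^1$ error by the $L^1$ residual for uniformly \emph{semiconcave} approximate solutions; see \cite{cgm,bc} for related $L^p$ estimates. Semiconcavity is an upper bound on the Hessian, and it is the condition that selects the viscosity solution. Convexity, which can be built into an architecture \cite{icnn,pk}, is a bound of the opposite sign, so that theory does not cover it. Liu, Ding, Zhang, and Zhou \cite{liu} propose convex networks for HJB equations, but their analysis concerns exact almost-everywhere solutions and gives no estimate in terms of the loss. For Equation~\eqref{eq:hjb}, convexity alone does not select the value function (Example~\ref{ex:kink}). Our estimates combine it with the regularity of $V$.

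\subsection{Main Results}
For $\kappa\in(0,1]$, let $\nu_\kappa$ be the Dirichlet law on $S_d$ with density proportional to $\prod_im_i^{\kappa-1}$, and let $\bar\nu_\kappa:=T^{-1}dt\otimes\nu_\kappa$. Uniform sampling, as used in \cite{hsc}, is the case $\kappa=1$. For $1\leq p<\infty$, define
\begin{equation}
\label{eq:loss}
L_{p,\kappa}(\varphi):=\|\sL[\varphi]\|_{L^p(\bar\nu_\kappa)}+\|\varphi(T,\cdot)-G\|_{L^p(\nu_\kappa)},
\end{equation}
and put
\begin{equation}
\label{eq:exponents}
\beta_0:=\frac{2p}{2p+n},\qquad \bar\kappa:=\max\{\kappa,1/2\},\qquad \beta:=\frac{p}{p+n\bar\kappa}.
\end{equation}
Thus $\beta\leq\beta_0$, with equality when $\kappa\leq1/2$. We call $\varphi$ \emph{convex} if $\varphi(t,\cdot)$ is convex on $S_d$ for every $t$. Under the assumptions of \cite{hsc}, we prove the following.
\begin{itemize}
\item Without a shape constraint, no finite $p$ and no fixed sampling law gives convergence. Every Lipschitz subsolution with terminal value $G$ is a limit of equi-Lipschitz networks with vanishing loss (Theorem~\ref{th:free}).
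\item A convex network with small loss $\eps$ has error $O(\eps)$ in $L^p(\nu_1)$ at every time, and error $O(\eps^{\beta_0})$ on compact subsets of the interior of $S_d$ (Theorem~\ref{th:mean}). No bound on the network or its derivatives is assumed.
\item If $p>1+n\kappa$, its error is $O(\eps^\beta)$ on the closed simplex for times bounded away from $T$. The same holds up to time $T$ if the terminal error is measured in the uniform norm (Theorem~\ref{th:uniform}).
\item These results are sharp (Theorem~\ref{th:lower}). If $p\leq1+n\kappa$, then every problem admits convex networks with vanishing loss and unbounded error. If $G$ is strongly convex, no fixed sampling law gives an exponent above $\beta_0$. For $\kappa>1/2$, an explicit problem with quadratic running cost rules out any exponent above $\beta$.
\end{itemize}
For convex networks and uniform sampling, the threshold is therefore $p>d$, which always excludes $p=2$. With $\kappa=1/d$, the $L^2$-loss gives a uniform error $O(\eps^{4/(d+3)})$ away from the terminal time. For the test problem of \cite[Example 4.1]{hsc}, no fixed sampling law gives a better exponent.

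All statements concern the population loss, and the constants depend on $d$. As in \cite{hsc}, we do not analyze the optimizer.

\subsection{Notation}
Interiors, closed balls $B(x,r)$, and Lebesgue measure are taken in the affine hull of $S_d$. Gradients lie in $E:=\{q\in\R^d:\sum_iq_i=0\}$, and $D:=(\partial_t,\nabla)$. The vertices of $S_d$ are $e_1,\dots,e_d$, and $m_*:=\min_im_i$. We write $\sC^{1,1}$ for functions with Lipschitz first derivatives, and $w_\pm:=\max\{\pm w,0\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the data of the MFCP, $p$, and $\kappa$.

For a Borel probability measure $\nu$ on $\Omega_T$, we also use the loss
\[
L_p^\nu(\varphi):=\|\sL[\varphi]\|_{L^p(\nu)}+\|\varphi(T,\cdot)-G\|_\infty .
\]
Since $L_{p,\kappa}\leq L_p^{\bar\nu_\kappa}$, a counterexample for $L_p^{\bar\nu_\kappa}$ is also one for $L_{p,\kappa}$.

\subsection{Organization}
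Section~\ref{sec:known} collects the assumptions and their standard consequences. Section~\ref{sec:main} treats unconstrained networks and then proves the estimates for convex ones. Section~\ref{sec:lower} gives the matching lower bounds.

\section{Assumptions and Known Results for the MFCP}
\label{sec:known}
\subsection{Assumptions for the MFCP}
The following are the assumptions of \cite{hsc}. They are in force everywhere except in Example~\ref{ex:kink}.

\smallskip
\noindent{\bf Assumption A.} $F$ is continuous, and is Lipschitz in $(t,m)$ uniformly in $a$.

\smallskip
\noindent{\bf Assumption B.} $f$ is $\sC^1$ in the rates, $\nabla_af$ is uniformly Lipschitz in $m$, and for some $\lambda>0$,
\[
f(t,i,a',m)\geq f(t,i,a,m)+\nabla_af(t,i,a,m)\cdot(a'-a)+\lambda|a'-a|^2.
\]

\noindent{\bf Assumption C.} $F(\cdot,a,\cdot)$ and $G$ are $\sC^{1,1}$, and $G$ is convex. Moreover, $\sum_im_if(t,i,(\mathsf w_{ij}/m_i)_{j\neq i},m)$ is jointly convex in the fluxes $\mathsf w_{ij}\geq0$ and in $m\in\intr S_d$.

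\subsection{Known Regularity and Approximation Results}
\begin{proposition}[{\cite[Theorem 2.9]{cecchin}; see \cite[Proposition 2.1]{hsc}}]
\label{prop:reg}
The value function belongs to $\sC^{1,1}(\Omega_T)$ and is the unique classical solution of Equation~\eqref{eq:hjb}.
\end{proposition}

By Equation~\eqref{eq:ham}, $\sH$ is continuous. In $q$, it is convex, globally Lipschitz, and unchanged by adding a multiple of $(1,\dots,1)$. The next lemma records standard properties of the optimal dynamics.

\begin{lemma}
\label{lem:flow}
The optimal drift $b(t,m):=-\nabla_q\sH(t,m,\nabla V(t,m))\in E$ is well defined and continuous, and there is $\Lambda>0$ for which the following hold.
\begin{enumerate}[(i)]
\item $b$ is $\Lambda$-Lipschitz in $m$, $b_i(t,m)\geq-Mnm_i$, and
\[
Q(t,m,q):=\sH(t,m,\nabla V+q)-\sH(t,m,\nabla V)+b\cdot q\quad\text{satisfies}\quad 0\leq Q\leq\Lambda|q|^2.
\]
\item For $t\leq s$, the flow $X_{t,s}$ of $b$ maps $S_d$ and $\intr S_d$ into themselves. It is bi-Lipschitz onto its image with constant $\ell:=e^{\Lambda T}$. If $B(x,r)\subset S_d$, then $X_{t,s}(B(x,r))\supset B(X_{t,s}(x),r/\ell)$.
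\item $V$ is convex. If $G$ is strongly convex, then so is $V(t,\cdot)$, uniformly in $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_i^*(t,m,q)$ minimize $\sum_{j\neq i}a_{ij}(q_j-q_i)+f(t,i,a_i,m)$. Adding the variational inequalities for two such minimizers and using Assumption B shows that $a^*$ is Lipschitz in $(m,q)$, uniformly in $t$. Hence $-\vel(m,a^*(t,m,q))$ is a subgradient of $\sH(t,m,\cdot)$ that is Lipschitz in $(m,q)$, and it must equal $\nabla_q\sH$. This gradient is jointly continuous, because $\sH$ is jointly continuous and is convex and differentiable in $q$. Part (i) now follows from Proposition~\ref{prop:reg}.

In (ii), invariance follows from $b_i\geq-Mnm_i$, and the bi-Lipschitz bound from Gr\"onwall's inequality. The image of the interior of $B(x,r)$ is open by invariance of domain. Its boundary lies at distance at least $r/\ell$ from $X_{t,s}(x)$, which gives the inclusion.

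For (iii), let $G-\frac{c_G}{2}|\cdot|^2$ be convex, with $c_G\geq0$. By the verification theorem, the trajectories of $b$ from two interior points $x,y$ are optimal. Averaging their states and their fluxes $\mu_i\alpha_{ij}$ gives an admissible trajectory from $(x+y)/2$. Assumption C and part (ii) then give
\[
V\Big(t,\frac{x+y}{2}\Big)\leq\frac{V(t,x)+V(t,y)}{2}-\frac{c_G}{8\ell^2}|x-y|^2.\qedhere
\]
\end{proof}

By a \emph{network} we mean a feedforward $\tanh$ network with an affine output layer. By \cite[Theorem 3]{hornik}, networks approximate any smooth function in $\sC^2$ on compact sets. Fix a smooth probability density $\varpi$ with compact support in the interior of $\Omega_T$, and for $\delta\in(0,1)$ set
\begin{equation}
\label{eq:smooth}
\phi^\delta(\xi):=\int\phi\big((1-\delta)\xi+\delta\zeta\big)\,\varpi(\zeta)\,d\zeta .
\end{equation}
If $\phi$ is continuous on $\Omega_T$, then $\phi^\delta$ is smooth on a neighborhood of $\Omega_T$.

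\begin{lemma}
\label{lem:nets}
Every convex $\phi\in\sC^1(\Omega_T)$ is a limit in $\sC^1(\Omega_T)$ of convex networks.
\end{lemma}
\begin{proof}
The functions $\phi^\delta+\delta|m|^2$ converge to $\phi$ in $\sC^1$ and are strongly convex in $m$. Any sufficiently good $\sC^2$ approximation of one of them is convex.
\end{proof}

All our losses are continuous on $\sC^1(\Omega_T)$. Taking $\phi=V$ therefore shows that convex networks with arbitrarily small loss exist.

\section{The \texorpdfstring{$L^p$}{Lp}-Loss and the Main Convergence Results}
\label{sec:main}
We first identify the limits that the $L^p$-loss permits in general. We then treat convex networks, in the interior in Section~\ref{sec:mean} and up to the boundary in Section~\ref{sec:boundary}.

\subsection{Unconstrained Neural Network Approximators}
Call $u$ a \emph{subsolution} if it is Lipschitz on $\Omega_T$, $\sL[u]\leq0$ Lebesgue-almost everywhere, and $u(T,\cdot)=G$. For instance, $V-s(T-t)$ is a subsolution for every $s\geq0$.

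\begin{theorem}
\label{th:free}
Let $u$ be a subsolution and let $\nu$ be a Borel probability measure on $\Omega_T$. There are equi-Lipschitz networks $\varphi^k$ such that $\varphi^k\to u$ uniformly and $L_p^\nu(\varphi^k)\to0$ for every $p<\infty$. Conversely, any uniform limit of equi-Lipschitz networks with $L_{p,\kappa}(\varphi^k)\to0$ is a subsolution.
\end{theorem}

The proof uses the oscillations familiar from convex integration \cite{dm}. The point specific to the MFCP is the choice of phase, which keeps the slopes bounded although $\sH$ degenerates on the boundary of $S_d$.

\begin{proof}
In this proof, constants may depend on the Lipschitz constant of $u$. Jensen's inequality and the continuity of $\sH$ show that the functions in Equation~\eqref{eq:smooth} satisfy $\sL[u^\delta]\leq o(1)$ uniformly as $\delta\to0$. Subtracting a small multiple of $T-t$, we obtain smooth, equi-Lipschitz functions $v$ that converge uniformly to $u$ and satisfy $\sL[v]<0$ on $\Omega_T$. Fix one such $v$.

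Let $\chi(t,m):=e^{Mdt/2}(m_1-1/d)$. Then
\[
-\partial_t\chi-\vel(m,a)\cdot\nabla\chi=e^{Mdt/2}\Big(\frac M2(1-dm_1)-\vel_1(m,a)\Big).
\]
As $a$ varies, $\vel_1(m,a)$ fills the interval $[-Mnm_1,M(1-m_1)]$, which has midpoint $\frac M2(1-dm_1)$ and length at least $M$. Writing $\xi=(t,m)$, we deduce that
\[
\mathcal E(\xi,s):=-\partial_tv-s\,\partial_t\chi+\sH(\xi,\nabla v+s\nabla\chi)\geq\frac M2|s|-C,\qquad s\in\R.
\]
The function $\mathcal E$ is continuous, convex in $s$, and negative at $s=0$. It therefore has exactly two zeros $s_-(\xi)<0<s_+(\xi)$. They are continuous in $\xi$ and bounded by $C$.

Let $\sigma(\xi,\cdot)$ be the $1$-periodic function equal to $s_+$ on $[0,\vartheta)$ and to $s_-$ on $[\vartheta,1)$, where $\vartheta:=-s_-/(s_+-s_-)$. It has mean zero and depends continuously on $\xi$ in $L^1(0,1)$. Given $\eta>0$, extend it in $\xi$ by projection onto $\Omega_T$ and mollify in all variables. This gives a smooth $\tilde\sigma$, periodic with mean zero in its last variable, such that
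\[
|\tilde\sigma|\leq C,\qquad \sup_{\xi\in\Omega_T}\int_0^1|\mathcal E(\xi,\tilde\sigma(\xi,y))|\,dy\leq\eta.
\]
The primitive $P(\xi,y):=\int_0^y\tilde\sigma(\xi,y')\,dy'$ is smooth and periodic in $y$. Define
\[
v_{N,y}(\xi):=v(\xi)+N^{-1}P(\xi,N\chi(\xi)+y).
\]
As $N\to\infty$, uniformly in $(\xi,y)$, we have $v_{N,y}\to v$ and $Dv_{N,y}=Dv+\tilde\sigma(\xi,N\chi+y)D\chi+o(1)$. By Fubini's theorem, $\int_0^1\|\sL[v_{N,y}]\|_{L^1(\nu)}\,dy\leq2\eta$ for large $N$. Choose $y$ for which the integrand is at most $2\eta$, and approximate $v_{N,y}$ in $\sC^1$ by a network. Letting $v\to u$ and $\eta\to0$ gives the required sequence for $p=1$. Its residuals are uniformly bounded, so the same sequence works for every $p<\infty$.

For the converse, fix $a$ and pass to the weak limit in
\[
-\partial_t\varphi^k-\vel(m,a)\cdot\nabla\varphi^k-F(t,a,m)\leq\sL[\varphi^k].
\]
Taking the supremum over a countable dense set of rates shows that the limit $u$ satisfies $\sL[u]\leq0$ almost everywhere. The terminal part of the loss gives $u(T,\cdot)=G$.
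\end{proof}

\subsection{Convergence of Convex Approximators in Mean and in the Interior}
\label{sec:mean}
\begin{theorem}
\label{th:mean}
Let $1\leq p<\infty$ and $\kappa\in(0,1]$. There are $\eps_0,C>0$ such that, for $\eps\in(0,\eps_0]$, every convex $\varphi\in\sC^1(\Omega_T)$ with $L_{p,\kappa}(\varphi)\leq\eps$ satisfies:
\begin{enumerate}[(i)]
\item $\|\varphi(t,\cdot)-V(t,\cdot)\|_{L^p(\nu_1)}\leq C\eps$ for every $t\in[0,T]$;
\item $\varphi-V\geq-C\eps^{\beta_0}$ on $\Omega_T$;
\item $\varphi-V\leq C\eps^{\beta_0}$ at every $(t,m)\in\Omega_T$ with $m_*\geq\eps^{\beta_0/2}$.
\end{enumerate}
\end{theorem}

Write $w:=\varphi-V$ and $R:=\sL[\varphi]$. Subtracting Equation~\eqref{eq:hjb} gives
\begin{equation}
\label{eq:error}
\partial_tw+b\cdot\nabla w=Q(t,m,\nabla w)-R.
\end{equation}
Let $K\geq1$ be a Lipschitz constant of $\nabla V$. Since $\varphi$ is convex,
\begin{equation}
\label{eq:sc}
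w(t,y)\geq w(t,x)+\nabla w(t,x)\cdot(y-x)-\frac K2|y-x|^2,\qquad x,y\in S_d.
\end{equation}
Averaging over a ball $B(x,r)\subset S_d$ yields
\begin{equation}
\label{eq:mv}
w(t,x)\leq\frac{1}{|B(x,r)|}\int_{B(x,r)}w(t,y)\,dy+\frac K2r^2.
\end{equation}
Fix $t_0\in[0,T]$ and write $X_s:=X_{t_0,s}$. The loss accumulated along the optimal trajectory from $x$ is
\[
\rho(x):=|w(T,X_T(x))|+\int_{t_0}^T|R(s,X_s(x))|\,ds.
\]
It satisfies
\begin{equation}
\label{eq:rho}
w(s,X_s(x))\leq\rho(x)\quad\text{for }s\in[t_0,T],\qquad\qquad\|\rho\|_{L^p(S_d)}\leq C\eps.
\end{equation}
The first bound follows from Equation~\eqref{eq:error} and $Q\geq0$. The second holds because $X_s$ is bi-Lipschitz and the density of $\nu_\kappa$ is bounded below.

To bound $w$ from below, we must control $Q$. The idea is that a semiconvex function has a small gradient wherever it is close to an upper bound. This is a one-sided form of Glaeser's inequality \cite{glaeser}, and it turns $Q$ into a linear term.

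\begin{lemma}
\label{lem:local}
There are $c_0,C_0>0$, independent of $\varphi$ and $t_0$, such that for all $m\in S_d$ and $r\in(0,1]$,
\[
\int_{S_d\cap B(m,r)}\rho\leq c_0r^{n+2}\qquad\text{implies}\qquad w(t_0,m)\geq-C_0r^2.
\]
\end{lemma}
\begin{proof}
The set $S_d\cap B(m,r)$ contains $(1-\frac r2)m+\frac r2S_d$, and hence a ball $B_0=B(x,r_0)$ with $r_0=r/(2d)$. Let $\delta\in(0,1/(2\ell)]$ be a constant, to be fixed below. Choose $c_0$ so that the hypothesis implies
\[
\frac1{|B_0|}\int_{B_0}\rho\leq\delta^{n+2}r_0^2.
\]
If $s\in[t_0,T]$ and $y\in B(X_s(x),r_0/(2\ell))$, then $B(y,\delta r_0)\subset X_s(B_0)$ by Lemma~\ref{lem:flow}. Equations~\eqref{eq:mv} and \eqref{eq:rho}, with a change of variables, give
\begin{equation}
\label{eq:tube}
w(s,y)\leq\bar w:=(\ell^n+K)\delta^2r_0^2.
\end{equation}
Choose $x'\in B(x,r_0/(4\ell^2))$ with $\rho(x')\leq(4\ell^2)^n\delta^2r_0^2$, and set
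\[
\gamma(s):=X_s(x'),\qquad u(s):=\bar w-w(s,\gamma(s)).
\]
The bound \eqref{eq:tube} holds on $B(\gamma(s),r_0/(4\ell))$. Thus $u\geq0$, and Equation~\eqref{eq:sc} implies
\[
|\nabla w(s,\gamma(s))|\leq\frac{u(s)}{\sigma}+\frac{K\sigma}{2}\qquad\text{for }0<\sigma\leq\frac{r_0}{4\ell}.
\]
Optimizing over $\sigma$, we find that
\begin{equation}
\label{eq:glaeser}
|\nabla w(s,\gamma(s))|^2\leq2Ku(s)\qquad\text{whenever}\qquad u(s)\leq u_0:=\frac{Kr_0^2}{32\ell^2}.
\end{equation}
At such times, Equation~\eqref{eq:error} gives $-\dot u\leq2K\Lambda u+|R(s,\gamma(s))|$. On any interval $[s_0,T]$ where $u\leq u_0$, Gr\"onwall's inequality therefore yields
\[
u\leq e^{2K\Lambda T}\big(\bar w+\rho(x')\big)\leq C\delta^2r_0^2,
\]
with $C$ independent of $\delta$. Fix $\delta$ so that the right side is at most $u_0/2$. Then $u(T)\leq\bar w+\rho(x')\leq u_0/2$, and continuity shows that $u\leq u_0/2$ on all of $[t_0,T]$.

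In particular, $w(t_0,x')\geq-Cr^2$, and $|\nabla w(t_0,x')|\leq Cr$ by Equation~\eqref{eq:glaeser}. Since $|m-x'|\leq r$, Equation~\eqref{eq:sc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
We omit the argument $t_0$. Choose $\eps_0$ so that $\int_{S_d}\rho\leq c_0$. Lemma~\ref{lem:local} with $r=1$ gives $w_-\leq C_0$. At each $m$ with $w(m)<0$, define $r(m)\in(0,1)$ by $w_-(m)=2C_0r(m)^2$. The conclusion of the lemma fails at this radius, so its hypothesis fails too. By H\"older's inequality,
\begin{equation}
\label{eq:mass}
\int_{S_d\cap B(m,r(m))}\rho^p\geq c\,r(m)^{2p+n}.
\end{equation}
The left side is at most $C\eps^p$, which proves (ii).

By the Vitali covering lemma \cite{eg}, there is a countable disjoint subfamily $B(m^k,r_k)$ such that each $B(m,r(m))$ meets a member with $r_k\geq r(m)/2$. For that member, $m\in B(m^k,3r_k)$ and $w_-(m)\leq8C_0r_k^2$. Using Equation~\eqref{eq:mass}, we obtain
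\[
\int_{S_d}w_-^p\leq C\sum_kr_k^{2p+n}\leq C\int_{S_d}\rho^p\leq C\eps^p.
\]
Together with $w_+\leq\rho$, this proves (i). Finally, if $m_*\geq r$, then $B(m,r)\subset S_d$, and Equations~\eqref{eq:mv} and \eqref{eq:rho} give $w(m)\leq Cr^{-n/p}\eps+Kr^2/2$. Taking $r=\eps^{\beta_0/2}$ proves (iii).
\end{proof}

\subsection{Convergence of Convex Approximators up to the Boundary}
\label{sec:boundary}
Theorem~\ref{th:mean} leaves room for tall, thin spikes on the boundary of $S_d$, which convexity does not prevent. The next theorem gives the condition under which the loss detects them.

\begin{theorem}
\label{th:uniform}
Let $\kappa\in(0,1]$ and $1+n\kappa<p<\infty$. There are $\eps_0,C>0$ such that, for $\eps\in(0,\eps_0]$, every convex $\varphi\in\sC^{1,1}(\Omega_T)$ with $L_{p,\kappa}(\varphi)\leq\eps$ satisfies
\begin{align}
\max_{[0,T-\tau]\times S_d}|\varphi-V|&\leq C\tau^{-2(p-1)}\eps^\beta\qquad\text{for every }\tau\in(0,T],\label{eq:unif1}\\
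\max_{[0,T]\times S_d}|\varphi-V|&\leq C\eps^\beta+\|\varphi(T,\cdot)-G\|_\infty.\label{eq:unif2}
\end{align}
\end{theorem}

We follow in time the maximum of $w$ plus a randomly tilted barrier. Semiconvexity bounds the density of the maximum point, as in the Aleksandrov--Bakelman--Pucci method and Jensen's lemma \cite[Lemma A.3]{cil}. This bound blows up near the boundary. However, $w$ is steep at any maximum point near the boundary, and the growth of the Hamiltonian then compensates.

\begin{proof}
Since $\beta\leq\beta_0$, Theorem~\ref{th:mean}(ii) supplies the lower bound on $w$. By continuity, it is enough to bound $w(t_0,x_0)$ from above for $t_0<T$ and $x_0\in\intr S_d$. Set
\[
h:=\eps^\beta\leq1,\qquad\theta:=\frac{n\kappa}{p-1}\in(0,1),\qquad \mathsf g(y):=h\max\{1,h/y_*\}^\theta.
\]

\emph{Step 1: The barrier.} For $t\in[t_0,T]$ and $\eta>0$, define
\[
\psi(t,\eta):=h\,\Phi(\eta/h)-\frac{(t-t_0)^2h^2}{\eta},\qquad\text{where}\qquad\Phi(s):=\int_0^s\frac{d\sigma}{\sigma^\theta(1+\sigma)}.
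\]
The function $\Phi$ is finite and bounded because $0<\theta<1$. This is where the condition $p>1+n\kappa$ enters. With primes denoting derivatives in $\eta$,
\[
\psi'=\Phi'(\eta/h)+(t-t_0)^2h^2/\eta^2
\]
is positive and decreasing in $\eta$. We have $s|\Phi''(s)|\leq2\Phi'(s)$, $s\Phi'(s)\leq1$, and $2(t-t_0)h/\eta\leq1+\psi'$. Consequently,
\begin{equation}
\label{eq:psi}
\eta|\psi''|\leq2\psi',\qquad|\partial_t\psi|+\eta\psi'\leq Ch(1+\psi'),\qquad\psi'\leq C\ \text{ for }\eta\geq\frac1{2d}.
\end{equation}
Since $s^{-\theta}\leq2\Phi'(s)$ for $s\leq1$, we also have
\begin{equation}
\label{eq:g}
\mathsf g(y)\leq2h\big(1+\psi'(t,y_*)\big).
\end{equation}
Let $\gamma(t):=X_{t_0,t}(x_0)$ and $A(t):=e^{(2\Lambda+1)(T-t)}$. For $z\in[0,1]^d$ and $y\in\intr S_d$, put
\[
\Theta_z(t,y):=w(t,y)-A(t)|y-\gamma(t)|^2+\sqrt h\,z\cdot(y-\gamma(t))+\sum_{i\in\lbrs d}(1+z_i)\psi(t,y_i).
\]
Let $U_z(t):=\sup_y\Theta_z(t,y)$, and let $\sM(t,z)$ be the set of maximizers.

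Because $\Phi'(0+)=\infty$, there is $\delta\in(0,1/(2d))$, depending on $\varphi$ and $h$ but not on $(t,z)$, such that $\Theta_z(t,\cdot)$ has a positive derivative along $e_i-e_j$ whenever $y_i<\delta$ and $y_j\geq1/(2d)$. If $y_*<\delta$, we can thus increase $\Theta_z$ by raising the small coordinates to $\delta$ one at a time, each time taking mass from the largest coordinate. Hence $\sM(t,z)$ is a nonempty subset of the compact set $\{y_*\geq\delta\}$, and $\sM$ has a closed graph. It follows that $U_z$ is Lipschitz, and that for almost every $t$ we have $U_z'(t)=\partial_t\Theta_z(t,y)$ for all $y\in\sM(t,z)$. The number $\delta$ plays no further role.

At the two endpoints,
\begin{equation}
\label{eq:ends}
w(t_0,x_0)\leq U_z(t_0),\qquad\Theta_z(T,y)\leq w(T,y)+Ch-\frac{(T-t_0)^2h^2}{y_*}.
\end{equation}

\emph{Step 2: A differential inequality.} We claim that, if $\eps_0$ is small enough,
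\begin{equation}
\label{eq:diffineq}
\partial_t\Theta_z(t,y)\geq-R(t,y)+\mathsf g(y)-Ch\qquad\text{for }y\in\sM(t,z).
\end{equation}
At such a point, $\nabla w=q-\zeta$ up to a multiple of $(1,\dots,1)$, where
\[
q:=2A(y-\gamma)-\sqrt h\,z,\qquad\zeta_i:=(1+z_i)\psi'(t,y_i).
\]
Note that $|q|\leq C$. Put $\omega:=\psi'(t,y_*)$ and $I:=Q(t,y,q-\zeta)+b(t,y)\cdot\zeta$. By Equation~\eqref{eq:error},
\[
\partial_t\Theta_z=-R+I+\Big[q\cdot\big(b(t,\gamma)-b(t,y)\big)+(2\Lambda+1)A|y-\gamma|^2\Big]+\sum_i(1+z_i)\partial_t\psi(t,y_i).
\]
The bracket is at least $|y-\gamma|^2-\Lambda\sqrt{dh}\,|y-\gamma|\geq-Ch$. Applying Equation~\eqref{eq:psi} to the last sum gives
\begin{equation}
\label{eq:I}
\partial_t\Theta_z\geq-R+I-Ch(1+\omega).
\end{equation}

We bound $I$ in two ways. First, $Q\geq0$ and $b_i\geq-Mny_i$, so Equation~\eqref{eq:psi} implies
\begin{equation}
\label{eq:I1}
I\geq-Mn\sum_iy_i\zeta_i\geq-Ch(1+\omega).
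\end{equation}
Second, let $y_i$ be a smallest and $y_j$ a largest coordinate of $y$, with $i\neq j$. In Equation~\eqref{eq:ham}, take $a_{ji}=M$ and all other rates zero. Since $y_j\geq1/d$, we get
\begin{equation}
\label{eq:I2}
I=\sH(t,y,\nabla V+q-\zeta)-\sH(t,y,\nabla V)+b\cdot q\geq My_j(\zeta_i-\zeta_j)-C\geq\frac Md\,\omega-C.
\end{equation}
Thus there is a constant $\omega_0$ such that $I\geq\frac M{2d}(1+\omega)$ when $\omega\geq\omega_0$. In that case, for small $h$, Equations~\eqref{eq:I} and \eqref{eq:g} give $\partial_t\Theta_z\geq-R+2h(1+\omega)\geq-R+\mathsf g$. When $\omega<\omega_0$, Equations~\eqref{eq:I} and \eqref{eq:I1} give $\partial_t\Theta_z\geq-R-Ch$, while $\mathsf g\leq Ch$. This proves Equation~\eqref{eq:diffineq}.

\emph{Step 3: The distribution of the maximizers.} We claim that, for each $t\in[t_0,T]$ and each continuous $k\geq0$ on $\intr S_d$,
\begin{equation}
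\label{eq:abp}
\int_{[0,1]^d}\max_{\sM(t,z)}k\;dz\leq Ch^{-n\bar\kappa}\int_{S_d}k\,(\mathsf g/h)^{p-1}\,d\nu_\kappa.
\end{equation}
Maxima of continuous functions over $\sM(t,z)$ are upper semicontinuous in $(t,z)$, so all integrands here and below are measurable.

Every point of $S_d$ has a coordinate of size at least $1/d$. It is therefore enough to fix $j$ and $z_j$, to consider only maximizers with $y_j\geq1/d$, and to integrate over $z':=(z_i)_{i\neq j}$. Let $\Sigma$ be the compact set of all such maximizers as $z'$ ranges over $[0,1]^n$. We use $(y_i)_{i\neq j}$ as coordinates, so that $\partial_i$ is the derivative along $e_i-e_j$. Then
\[
\partial_i\Theta_z(t,y)=N_i(y)+z_i\big(\sqrt h+\psi'(t,y_i)\big),\qquad i\neq j,
\]
where $N_i$ is locally Lipschitz and independent of $z'$. A maximizer $y$ thus determines $z'=Z(y)$, where $Z_i:=-N_i/(\sqrt h+\psi'(t,y_i))$ is locally Lipschitz on $\intr S_d$.

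At almost every $y\in\Sigma$, the map $\nabla w(t,\cdot)$ is differentiable. Differentiating $N_i+Z_i(\sqrt h+\psi')=0$ there gives
\[
\big(\sqrt h+\psi'(t,y_i)\big)\,\partial_lZ_i(y)=-\partial_l\partial_i\Theta_z(t,y)\big|_{z'=Z(y)},\qquad i,l\neq j.
\]
The matrix on the right is symmetric and positive semidefinite, since $y$ is an interior maximizer. By Equations~\eqref{eq:sc} and \eqref{eq:psi}, its $i$th diagonal entry is at most
\[
2K+4A+2|\psi''(t,y_i)|+2|\psi''(t,y_j)|\leq C+\frac{4\psi'(t,y_i)}{y_i}.
\]
Hadamard's determinant inequality now gives
\[
|\det(\partial_lZ_i)|\leq\prod_{i\neq j}\frac{C+4\psi'(t,y_i)/y_i}{\sqrt h+\psi'(t,y_i)}\leq C\prod_{i\neq j}\Big(\frac1{\sqrt h}+\frac1{y_i}\Big).
\]
Since $\kappa\leq1$ and $h\leq1$, each factor in the last product is at most $2h^{-\bar\kappa}\max\{1,h/y_*\}^\kappa\,y_i^{\kappa-1}$. Using $y_j^{\kappa-1}\geq1$ and $\theta(p-1)=n\kappa$, we conclude that
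\[
|\det(\partial_lZ_i)|\leq Ch^{-n\bar\kappa}\,(\mathsf g/h)^{p-1}\prod_{i\in\lbrs d}y_i^{\kappa-1}\qquad\text{almost everywhere on }\Sigma.
\]
Equation~\eqref{eq:abp} follows from the area formula \cite{eg},
\[
\int_{\R^n}\ \sum_{y\in\Sigma,\ Z(y)=z'}k(y)\;dz'=\int_\Sigma k\,|\det(\partial_lZ_i)|\,dy.
\]

\emph{Step 4: Conclusion.} For $x\in\R$ and $s>0$, we have $x-s\leq|x|^ps^{1-p}$. Integrating Equation~\eqref{eq:diffineq} in time therefore gives
\[
w(t_0,x_0)\leq U_z(T)+Ch+\int_{t_0}^T\max_{y\in\sM(t,z)}|R(t,y)|^p\,\mathsf g(y)^{1-p}\,dt.
\]
We average over $z$ and apply Equation~\eqref{eq:abp}. By our choice of $h$, we have $h^{1-p-n\bar\kappa}\eps^p=h$, so
\[
w(t_0,x_0)\leq\int_{[0,1]^d}U_z(T)\,dz+Ch.
\]
By Equation~\eqref{eq:ends}, $U_z(T)\leq\|w(T,\cdot)\|_\infty+Ch$, which proves Equation~\eqref{eq:unif2}. If $T-t_0\geq\tau$, then Equation~\eqref{eq:ends} and the bound $\mathsf g\leq h+h^2/y_*$ give instead
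\[
\Theta_z(T,y)\leq w(T,y)-\tau^2\mathsf g(y)+Ch\leq\tau^{-2(p-1)}|w(T,y)|^p\,\mathsf g(y)^{1-p}+Ch.
\]
Applying Equation~\eqref{eq:abp} at $t=T$ proves Equation~\eqref{eq:unif1}.
\end{proof}

\begin{remark}
Convexity of $\varphi$ was used only through Equation~\eqref{eq:sc}. Theorems~\ref{th:mean} and \ref{th:uniform} therefore also hold when $\varphi+K_0|m|^2$ is convex, with constants that depend on $K_0$.
\end{remark}

\subsection{Comparison to the DGM with \texorpdfstring{$L^\infty$}{L-infinity}-loss}
The algorithm of \cite{hsc} replaces each uniform norm by a maximum over $N$ uniform samples. The expectation $\widehat L_N$ of this sampled loss satisfies
\[
L_{1,1}\leq\widehat L_N\leq NL_{1,1}.
\]
For a fixed batch size it is thus equivalent to an $L^1$-loss, and our results apply to it.

By Theorem~\ref{th:free}, there are equi-Lipschitz networks converging to $V-(T-t)$ along which $\widehat L_N\to0$ for every $N$. Their $L^\infty$-loss stays away from zero, by the convergence theorem of \cite{hsc}. Proposition 3.1 of \cite{hsc} rests on a bound $C_dN^{-1/(d-1)}$ for the difference between the two losses, and this example shows that $C_d$ must depend on the network. The convergence theorem for the exact $L^\infty$-loss is not affected.

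For convex networks, Theorem~\ref{th:mean} shows that $\widehat L_N\to0$ implies convergence in $L^1$ and locally uniform convergence in the interior, even when $N=1$. By Theorem~\ref{th:lower}(a) below, no fixed $N$ gives uniform convergence on the closed simplex.

\section{Lower Bounds and Examples}
\label{sec:lower}
The linear rate in Theorem~\ref{th:mean}(i) is attained by $V+\eps$. We now show that the threshold and the other exponents are also optimal.

\begin{theorem}
\label{th:lower}
Let $1\leq p<\infty$ and $\kappa\in(0,1]$.
\begin{enumerate}[(a)]
\item If $p\leq1+n\kappa$, there are convex networks with $L_p^{\bar\nu_\kappa}(\varphi^k)\to0$ and $\varphi^k(0,e_d)\to+\infty$.
\item Suppose that $G$ is strongly convex. There is $c>0$ with the following property. For every Borel probability measure $\nu$ on $\Omega_T$, every $\eps\in(0,c]$, and either choice of sign, some convex network satisfies
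\[
L_p^\nu(\varphi)\leq\eps\qquad\text{and}\qquad\pm(\varphi-V)(0,m)\geq c\,\eps^{\beta_0}
\]
at a point $m$ with $m_*\geq1/(2d)$.
\item Let $M\geq1$, $f(t,i,a_i,m)=\frac12\sum_{j\neq i}a_{ij}^2$, and $G(m)=1-m_d$. There is $c>0$ such that, for every $\eps\in(0,c]$, some convex network satisfies
\[
L_p^{\bar\nu_\kappa}(\varphi)\leq\eps\qquad\text{and}\qquad(\varphi-V)(0,e_d)\geq c\,\eps^{p/(p+n\kappa)}.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that $\beta$ is optimal for $\kappa\leq1/2$, and part (c) does so for $\kappa\geq1/2$. Part (b) covers \cite[Example 4.1]{hsc}, where $G(m)=|m|^2$. It also gives a first-order counterpart of the result of \cite{wang}: to keep the uniform stability exponent bounded away from zero, $p$ must grow at least linearly in $d$.

\begin{proof}
In each case we construct $w\in\sC^1(\Omega_T)$ with $w(T,\cdot)=0$ and $V+w$ convex. Lemma~\ref{lem:nets} then lets us replace $V+w$ by a convex network. Write $R:=\sL[V+w]$ and $y:=1-m_d$. Under $\nu_\kappa$, the variable $y$ has the $\mathrm{Beta}(n\kappa,\kappa)$ distribution, so
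\begin{equation}
\label{eq:cap}
\nu_\kappa(y\leq s)\leq Cs^{n\kappa},\qquad s>0.
\end{equation}

\emph{(a)} It is enough to treat $p=1+n\kappa>1$. Fix $\alpha\in(1/p,1)$. For small $\delta>0$, let $\Gamma:=\log(1/\delta)$ and
\[
w(t,m):=\Gamma^{-\alpha}\Big(1-\frac tT\Big)\log\frac1{\delta+t+y}.
\]
Both $w$ and $V$ are convex. Since $\sH$ is Lipschitz in $q$,
\[
|R|\leq C|Dw|\leq\frac{C\,\Gamma^{-\alpha}}{\delta+t+y}.
\]
By Equation~\eqref{eq:cap}, $\bar\nu_\kappa(t+y\leq s)\leq Cs^p$. Summing over dyadic values of $s$ gives $\int(\delta+t+y)^{-p}\,d\bar\nu_\kappa\leq C\Gamma$. As $\delta\to0$, we therefore have $\|R\|_{L^p(\bar\nu_\kappa)}\leq C\Gamma^{1/p-\alpha}\to0$, while $w(0,e_d)=\Gamma^{1-\alpha}\to\infty$.

\emph{(b)} For small $r$, choose at least $cr^{-n}$ points $x$ with $x_*\geq1/(2d)$ and with mutual distances larger than $2\ell r$. By Lemma~\ref{lem:flow}(ii), the tubes
\[
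\{(t,m)\in\Omega_T:|m-X_{0,t}(x)|\leq r\}
\]
are disjoint. One of them has $\nu$-measure at most $Cr^n$. Let $\gamma$ be its central trajectory. Fix a smooth function $\chi$ on $E$, supported in the unit ball, with $\chi(0)=1$, and set
\[
w(t,m):=\pm c_1\Big(1-\frac tT\Big)r^2\chi\Big(\frac{m-\gamma(t)}r\Big).
\]
By Lemma~\ref{lem:flow}(iii), $V+w$ is convex for a small constant $c_1>0$ independent of $r$. Outside the tube, $R=0$. Inside it, $|\nabla w|\leq Cr$, so $Q\leq Cr^2$ and
\[
|\partial_tw+b\cdot\nabla w|\leq Cr^2+|b(t,m)-b(t,\gamma(t))|\,|\nabla w|\leq Cr^2.
\]
Equation~\eqref{eq:error} gives $\|R\|_{L^p(\nu)}\leq Cr^{2+n/p}$, whereas $w(0,\gamma(0))=\pm c_1r^2$. Choose $r$ so that $Cr^{2+n/p}=\eps/2$.

\emph{(c)} These costs satisfy Assumptions A--C. For a function $\phi(t,y)$ with $0\leq\partial_y\phi\leq1$, Equation~\eqref{eq:ham} gives
\[
\sL[\phi]=-\partial_t\phi+\tfrac12\,y\,(\partial_y\phi)^2.
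\]
Hence $V=\pi(t)y$, where $\pi(t):=2/(2+T-t)$. For $h\in(0,1)$, let
\[
w(t,m):=\frac{\pi(0)h}2\Big(1-\frac tT\Big)\Big(1-\frac yh\Big)_+^2.
\]
Then $V+w$ is convex and $0\leq\partial_y(V+w)\leq1$. The residual vanishes for $y\geq h$ and is bounded by $Ch$ for $y<h$. By Equation~\eqref{eq:cap}, $\|R\|_{L^p(\bar\nu_\kappa)}\leq Ch^{1+n\kappa/p}$, whereas $w(0,e_d)=\pi(0)h/2$. Choose $h$ so that $Ch^{1+n\kappa/p}=\eps/2$.
\end{proof}

Finally, the regularity of the terminal cost cannot be weakened to Lipschitz continuity.

\begin{example}
\label{ex:kink}
Take $M$ and $f$ as in Theorem~\ref{th:lower}(c), and let $G(m):=\max_im_i$. All assumptions hold except $G\in\sC^{1,1}$. With $\pi(t):=2/(2+n(T-t))$, each function $\pi(t)m_i$ has zero residual. The functions
\[
\phi_\delta(t,m):=\pi(t)\,\delta\log\sum_{i\in\lbrs d}e^{m_i/\delta}
\]
are smooth and convex, and converge uniformly to $\pi(t)\max_im_i$ as $\delta\to0$. Their derivatives are uniformly bounded and converge almost everywhere to those of the limit. By dominated convergence, $L_{p,\kappa}(\phi_\delta)\to0$ for every $p<\infty$ and $\kappa\in(0,1]$. By Lemma~\ref{lem:nets}, the same holds for a sequence of convex networks with the same limit. Yet $V\geq\min G=1/d$, while at the barycenter the limit equals $\pi(t)/d<1/d$ for $t<T$.
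\end{example}

\section{Conclusion}
Under the assumptions of \cite{hsc}, the $L^\infty$-loss cannot be replaced by any $L^p$-loss with $p<\infty$ for unconstrained networks, even equi-Lipschitz ones. For convex networks and Dirichlet sampling with $\kappa\leq1$, every $L^p$-loss gives convergence in mean and in the interior. Away from the terminal time, convergence is guaranteed up to the boundary exactly when $p>1+(d-1)\kappa$, with the optimal exponent $\beta$ of Equation~\eqref{eq:exponents}.

Our lower bounds concern sampling laws fixed in advance, and they leave open what can be gained by sampling that depends on the current network. We have also not studied how the constants depend on $d$, or how convexity constraints and Dirichlet sampling affect training in practice.

\end{document}
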